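# On Loadability, Mixing Times, and Optimal Topologies in Consensus-Based DC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how much constant-power load a DC microgrid can host under current sharing and voltage balancing. Every bus has a generation unit, and each load may vary freely up to a limit proportional to the local rating. For ZIP (constant impedance, current, and power) loads whose Z and I parts leave the voltages positive, one matrix norm gives this loadability within a factor of 8. If the Z and I loads are also proportional to the ratings, the loadability is, up to universal constants, the tolerated voltage drop times the sum of the Z-load conductance and the inverse mixing time of a random walk on the network. If moreover Z loads are absent, we find the exact constant for walks with cutoff, and solve the network design problem asymptotically. Suppose that each bus has at most $d\ge3$ lines, the total line conductance is $G$, and no unit holds more than $1/n$ of the total rating. Then the best per-unit loadability before voltage collapse is $(1+o(1))\frac{d-2}{d}G/\log_{d-1}n$, attained by random regular networks. Among planar networks it is $(1+o(1))G/(2\log_{d-1}n)^2$, attained by a tree.

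## I. INTRODUCTION

DC microgrids (DCmGs) connect distributed generation units (DGUs) and loads through power lines. In islanded operation, a secondary control layer usually pursues two goals. *Current sharing* makes the DGU currents proportional to their ratings, and *voltage balancing* fixes a weighted average of the bus voltages. Nahata and Ferrari-Trecate [1] achieve both with a consensus-based controller that is designed from local data and applies to every connected topology. Such a plug-and-play design invites one to keep adding units. It is then natural to ask how much constant-power (P) load the growing network can carry when loads come and go freely, and how the network should be wired.

For sources with fixed voltages, loadability is well understood. Explicit solvability conditions appear in [3], [4], a full characterization in [5], and guarantees for unknown topologies in [6]. In that setting, reducing a load never destroys feasibility. This fails under current sharing, since each load is fed by all DGUs and so raises some voltages while lowering others. The closest results to ours are those of [1] and its extension [2], which state a sufficient condition in terms of a critical power matrix $P_{cri}$. They give neither a converse nor the dependence on network size.

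We also draw on the theory of Markov chains. Equivalences among mixing parameters go back to [7], [8], and our use of a maximal inequality follows [9]. Fast mixing under a budget on the total edge weight is studied, mainly through the spectral gap, in [10], [11]. The mixing times of random regular and Ramanujan graphs are found in [12], [13].

### A. Paper Contributions

The paper makes four contributions.

First, we prove a converse to the condition of [1] when it is imposed on all load patterns (Theorem 1). For a tolerated voltage drop $\delta\le1/2$, the necessary and sufficient bounds differ by the factor $(1+\delta)/(1-\delta)$.

Second, for Z and I loads proportional to the ratings, we show that the network enters the loadability through its mixing time (Theorem 2). Without Z loads and under cutoff, we identify the exact constant (Theorem 3).

Third, still without Z loads, we determine the asymptotically best loadability over all networks with bounded degree and given total conductance (Theorem 4). The optimization covers the topology, the line conductances, and the ratings.

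Finally, in the same setting, we prove that no planar network asymptotically outperforms the best tree (Theorem 5).

The upper bounds hold for any controller that enforces the two goals. The lower bounds come with equilibria that the controller of [1] can stabilize locally.

Section II states the model and the problem. Section III bounds the loadability of a given DCmG, and Section IV optimizes it. Section V contains examples, and Section VI concludes.

### B. Preliminaries and notation

*Vectors:* The diagonal matrix with diagonal $f$ is $[f]$, and $\mathbf I$ is the identity. Products, quotients, inequalities, and the positive and negative parts $f^\pm$ are entrywise. A scalar also denotes the corresponding constant vector. We write $e_i$ for a unit vector, $\mathbf 1_S$ for the indicator of a set $S$, and $\operatorname{osc}f=\max f-\min f$. For a positive probability vector $\pi$, let $\langle f\rangle=\pi^Tf$, $\langle f,g\rangle=\langle fg\rangle$, and $\pi(S)=\langle\mathbf 1_S\rangle$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are weighted by $\pi$.

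*Random walks:* Let $\mathcal L$ be the Laplacian of a connected weighted graph with at least two nodes. Put $A=[\pi]^{-1}\mathcal L$, and let $\lambda$ be its least positive eigenvalue. The matrices $Q_s=e^{-sA}$ define a reversible random walk with stationary law $\pi$. Set
$$\mathrm{tv}(s)=\max_{i,S}\big((Q_s\mathbf 1_S)_i-\pi(S)\big),\qquad \tau_\eta=\min\{s\ge0:\mathrm{tv}(s)\le\eta\}.$$
The *mixing time* is $\tau=\tau_{1/4}$. A sequence of walks has *cutoff* if $\tau_{1-\eta}/\tau_\eta\to1$ for all $\eta\in(0,1/2)$. We use three facts.

- **(F1)** $\mathrm{tv}(s+r)\le2\,\mathrm{tv}(s)\,\mathrm{tv}(r)$ and $e^{-\lambda s}\le2\,\mathrm{tv}(s)$; see [14].
- **(F2)** $\big\|\sup_{s\ge0}|Q_sf|\big\|_2\le2\|f\|_2$. This is Starr's maximal inequality [9, Thm. 2.3], applied to $Q_h$ with $h\to0$.
- **(F3)** $A\Phi(f)\le\Phi'(f)Af$ for a convex function $\Phi$ with subgradient $\Phi'$. This follows from the tangent inequality on each edge.

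## II. DCmG MODEL AND PROBLEM FORMULATION

*DCmG model:* We use the model of [1]. The electric network is a connected simple graph with $N\ge2$ buses, incidence matrix $B$, and Laplacian $\mathcal L_e=BR^{-1}B^T$. Each bus has a DGU and a ZIP load. The closed loop is
$$\begin{aligned}
C_t\dot V&=I_t-Y_LV-\bar I_L-P/V-BI,\qquad L\dot I=B^TV-RI,\\
L_t\dot I_t&=([k_1]-\mathbf I)V+([k_2]-R_t)I_t+[k_3]v+[k_4]\omega,\\
\dot v&=V_{ref}-V-\omega,\qquad \omega=[I^s]^{-1}\mathcal L_c\Omega,\qquad\dot\Omega=\mathcal L_c[I^s]^{-1}I_t .
\end{aligned}\tag{1}$$
Here $V$, $I_t$, and $I$ are the bus voltages, DGU currents, and line currents. The line and filter parameters $R,L,R_t,L_t,C_t$ are positive diagonal matrices. The loads are described by the diagonal matrix $Y_L\ge0$ and the vectors $\bar I_L$ and $P\ge0$. The rated currents are $I^s>0$, and $\mathcal L_c$ is the Laplacian of a connected communication graph. Voltages are in per unit, so that $(I^s)^TV_{ref}=\sum_iI_i^s$.

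*Steady state:* Current sharing and voltage balancing amount to
$$(\mathcal L_e+Y_L)V+\bar I_L+P/V\in\operatorname{span}(I^s),\qquad (I^s)^T(V-V_{ref})=0.\tag{2}$$
For $k_3>0$, the solutions of (2) are the equilibrium voltages of (1); see [1, Lemma 1] and its proof. The matrix $\mathcal L_e+Y_L$ is positive definite on $(I^s)^\perp$. Hence (2) has a unique solution $V^*$ when $P=0$.

**Assumption 1.** $V^*>0$.

This is also assumed in [1], and is in force throughout. Let $\pi=[V^*]I^s/\sum_iI^s_i$. This probability vector lists the shares of the DGUs in the total rated power. Let the columns of $U$ form a basis of $\pi^\perp$, and define
$$D=U\big(U^T[V^*](\mathcal L_e+Y_L)[V^*]U\big)^{-1}U^T[\pi].$$
In the notation of [1], $D=\frac14P_{cri}[\pi]$. Put $x=V/V^*$ and $P=[\pi]\rho$. Subtracting the equations for $V^*$ turns (2) into
$$x=1-Du,\qquad u=\rho/x.\tag{3}$$
The matrix $D$ is self-adjoint for $\langle\cdot,\cdot\rangle$ and annihilates constants. In particular, $\langle Df\rangle=0$ for every $f$.

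**Definition 1 (Loadability).** For $\delta\in(0,1]$, the loadability $p^*(\delta)$ is the supremum of all $p$ such that, for every $\rho\in[0,p]^N$, equation (3) has a solution $x>1-\delta$.

Thus $p$ is the total installed P load, and bus $i$ may draw any power between $0$ and $p\pi_i$. The case $\delta=1$ asks only for positive voltages, so $p^*(1)$ is the threshold of voltage collapse. As in [1], DGU current limits are not modeled.

**Definition 2 (Regular solution).** A positive solution of (3) is regular if all eigenvalues of $D[\rho/x^2]$ are less than 1. Equivalently, $\mathcal L_e+Y_L-[P/V^2]$ is positive definite on $(I^s)^\perp$.

**Lemma 1 (Stabilizability).** For each regular solution, there are gains and a scaling of $\mathcal L_c$ that make the corresponding equilibrium of (1) locally exponentially stable, modulo the conserved mean of $\Omega$.

*Proof.* We linearize (1) and use a standard fact twice: a linear singularly perturbed system is exponentially stable for small parameter values if its fast and reduced systems are [15].

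Let $\Gamma=Y_L-[P/V^2]$, and choose $a>0$ with $\Gamma+a\mathbf I\succ0$. Set $k_{1,i}=1-ka$, $k_{2,i}=R_{ti}-k$, and $k_{3,i}=k$, with $k_4$ arbitrary. From now on, variables denote deviations. With $\omega$ frozen and $k\to\infty$, the stable fast dynamics give $I_t=v-aV$. In the reduced system, $\frac12(V^TC_tV+I^TLI+v^Tv)$ has derivative $-V^T(\Gamma+a\mathbf I)V-I^TRI$. LaSalle's principle shows that it is exponentially stable. Fix a large $k$.

Next, replace $\mathcal L_c$ by $\varepsilon\mathcal L_c$. The matrix $M=[I^s]^{-1}\mathcal L_c^2[I^s]^{-1}\succeq0$ has range $(I^s)^\perp$, which contains $\omega$. As $\varepsilon\to0$, the reduced system is $\dot\omega=-\varepsilon^2M(\mathcal L_e+\Gamma)\omega$. By regularity, $\omega^TM^\dagger\omega$ is a strict Lyapunov function. ∎

## III. LOADABILITY OF THE DCmG

### A. Bounds for ZIP loads

Let $T=\frac12\|D\|_\infty$. The rows of $D$ sum to zero, so
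$$T=\max_i\sum_jD_{ij}^+=\max_{q\in[0,1]^N}\|Dq\|_\infty.\tag{4}$$
By self-adjointness,
$$\langle(Df)^\pm\rangle=\tfrac12\|Df\|_1\le T\|f\|_1,\tag{5}$$
with equality for $f=e_i/\pi_i$ when $i$ is a maximizing row in (4). Put $\bar\delta=\min\{\delta,1/2\}$ and
$$c(\delta)=\bar\delta(1-\bar\delta)=\max_{1-\delta\le z\le1}z(1-z).$$

**Theorem 1 (Two-sided bound).** The following statements hold.

1. If $pT<c(\delta)$, every $\rho\in[0,p]^N$ admits a regular solution with $\|x-1\|_\infty<\bar\delta$.
2. If $pT\ge\delta(1+\delta)$, some $\rho\in\{0,p\}^N$ admits no solution with $x>1-\delta$.

Consequently, $c(\delta)\le p^*(\delta)T\le\delta(1+\delta)$.

*Proof.* 1) Let $m=1-\bar\delta$. On $[0,p/m]^N$, (4) gives $\|Du\|_\infty\le pT/m<\bar\delta$. Hence $u\mapsto\rho/(1-Du)$ maps this cube into itself, and Brouwer's theorem gives a solution. It satisfies $D^+u<1/2$, so
$$|D|[\rho/x^2]x=|D|u=2D^+u-1+x<x.$$
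The spectral radius of $D[\rho/x^2]$ is therefore less than 1.

2) Let $i$ be a maximizing row, and put $\kappa=\delta/((1+\delta)T)$. By (5), the map $y\mapsto e_i/\pi_i+\kappa(Dy)^+$ sends $\{y\ge0:\langle y\rangle\le1+\delta\}$ into itself. Let $y$ be a fixed point, $h=(Dy)^+$, and $\beta=\langle h\rangle$. Since $De_i/\pi_i=Dy-\kappa Dh$, (5) gives $T\le\beta(1+\kappa T)$.

Take $\rho=p\mathbf 1_{\{h>0\}}$, and suppose that $x>1-\delta$ solves (3). Pairing $1=x+Du$ with $y$ yields
$$1+\kappa\beta=x_i+\langle h,\kappa x+p/x\rangle>1-\delta+2\beta\sqrt{\kappa p}.$$
Thus $2\sqrt{\kappa p}<\kappa+\delta(1+\kappa T)/T=2\delta/T$. This means $pT<\delta(1+\delta)$. ∎

**Remark 1.** The condition $\|P_{cri}P\|_\infty<1$ of [1], imposed on every load pattern, reads $pT<1/4$. The threshold in statement 1 is therefore theirs. We proved it directly because $P_{cri}$, unlike the matrix in [4], has entries of both signs. The converse is the new part.

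### B. Loadability and mixing time

**Assumption 2.** The Z and I loads are proportional to the ratings: $Y_L=\mu[I^s]/\sum_iI_i^s$ with $\mu\ge0$, and $\bar I_L\in\operatorname{span}(I^s)$.

Assumption 2 holds in the rest of the paper. It gives $V^*=1$, and $\mu$ is the total conductance of the Z loads. Consider the walk with $A=[\pi]^{-1}\mathcal L_e$, which leaves bus $i$ along line $l$ at rate $1/(\pi_iR_l)$. Since $(A+\mu\mathbf I)Df=f-\langle f\rangle$,
$$Df=\int_0^\infty e^{-\mu s}\big(Q_sf-\langle f\rangle\big)\,ds.\tag{6}$$
For $\mu=0$, the voltage drop caused by a group of loads is thus an excess occupation time of the walk. In that case
$$\int_0^s\big((Q_rq)_i-\langle q\rangle\big)\,dr=(Dq-Q_sDq)_i\le\operatorname{osc}(Dq).\tag{7}$$

Let $H=\max_{j,k}(-D_{kj}/\pi_j)>0$, so that
$$Df\ge-H\langle f\rangle\quad\text{for all }f\ge0.\tag{8}$$
Up to the values of the constants, the next lemma is classical [7], [8].

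**Lemma 2 (Mixing parameters).** If $\mu=0$, then $H\le6T$ and $\tau/16\le T\le3\tau/2$.

*Proof.* Let $(j,k)$ attain $H$, and put $g=De_j/\pi_j$. Then $g_k=-H$, $g_j\ge0$, and $Ag=-1$ away from $j$. Let $S=\{g<-2T\}$ and $b=\pi(S)$. By (5), $b\le1/2$. The vector $f=D\mathbf 1_S+(1-b)g$ satisfies $Af=0$ on $S$, so it attains its minimum outside $S$. Hence
$$T-(1-b)H\ge f_k\ge-T-2(1-b)T,$$
which gives $H\le6T$.

By (F1), $\mathrm{tv}(k\tau)\le2^{-k-1}$ for integers $k\ge1$. Therefore $T\le\int_0^\infty\mathrm{tv}(s)\,ds\le3\tau/2$.

Since $1/\lambda$ is an eigenvalue of $D$, the time $s_0=3/\lambda$ is at most $6T$. We may assume $\tau>s_0$. Choose $i$ and $f=\mathbf 1_S-\pi(S)$ with $(Q_\tau f)_i=1/4$, and put $q=\sup_{s\ge s_0}|Q_sf|\in[0,1]^N$. As $\|f\|_2\le1/2$, (F2) gives $\langle q\rangle\le e^{-3}<1/20$. For $r\le\tau-s_0$, we have $(Q_rq)_i\ge(Q_\tau f)_i=1/4$. By (7) and (4), $(\tau-s_0)/5\le2T$. Thus $\tau\le16T$. ∎

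**Theorem 2 (Mixing-time law).** Under Assumption 2,
$$\frac{\delta}{16}\Big(\mu+\frac1\tau\Big)\le p^*(\delta)\le32\,\delta\Big(\mu+\frac1\tau\Big).$$

*Proof.* Write $D_\mu$ and $T_\mu$ to show the dependence on $\mu$. By (4) and (6), $T_\mu\le1/\mu$. For $\mu>0$, the matrix $\mu(A+\mu\mathbf I)^{-1}$ is stochastic, and
$$D_0-D_\mu=\mu(A+\mu\mathbf I)^{-1}D_0=\mu D_\mu D_0.$$
Taking norms gives $T_\mu\le2T_0$ and $T_0\le T_\mu+2\mu T_\mu T_0$. By Lemma 2,
$$\frac14\Big(\mu+\frac1\tau\Big)\le\max\Big\{\mu,\frac1{3\tau}\Big\}\le\frac1{T_\mu}\le2\mu+\frac{16}\tau.$$
Now apply Theorem 1, using $c(\delta)\ge\delta/4$ and $\delta(1+\delta)\le2\delta$. ∎

**Remark 2.** The Z loads secure a loadability of order $\delta\mu$ on every topology. The network contributes the term $1/\tau$, in which the mixing time plays the role of a source resistance. We now isolate this term by taking $\mu=0$.

### C. The exact constant

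For $\mu=0$, equation (3) gives
$$Ax=\langle u\rangle-u,\qquad\langle x\rangle=1.\tag{9}$$
The sharp upper bounds of Theorems 3 and 4 come from loading only a small part of the network.

**Lemma 3 (Localized loads).** If $\mu=0$, then every $q\in[0,1]^N$ satisfies
$$2p^*(\delta)\operatorname{osc}(Dq)\le\delta(2-\delta)+77\sqrt{\langle q\rangle}.$$

*Proof.* For a scalar $\kappa$, applying (8) to $\kappa-Af$ shows that
$$Af\le\kappa\quad\Longrightarrow\quad f\le\langle f\rangle+\kappa H.\tag{10}$$
Assume $b=\langle q\rangle>0$, and let $0<p<p^*(\delta)$. By Theorem 1 and Lemma 2, $pH\le12$. Put
$$\phi=Dq,\qquad\psi=(\phi-\sqrt bH)^+,\qquad\rho=p\,q\,\mathbf 1_{\{\psi>0\}}.$$
Let $x>1-\delta$ solve (3). Since $u$ is supported on $\{\psi>0\}$,
$$\sqrt bH\langle u\rangle\le\langle\phi,u\rangle=\langle q,1-x\rangle\le b.$$
Hence $H\langle u\rangle\le\sqrt b$. By (9) and (10), $x\le1+\sqrt b\le2$, and so $\langle x^2\rangle\le1+\sqrt b$. By (8), $\phi\ge-bH$, and so $\langle\psi\rangle\le\langle\phi^+\rangle=\langle\phi^-\rangle\le bH$.

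Fact (F3) gives
$$A(x^2)\le2x(\langle u\rangle-u)\le4\langle u\rangle-2\rho,\qquad pA\psi\le p\mathbf 1_{\{\psi>0\}}(q-b)\le\rho.$$
Thus $A(x^2+2p\psi)\le4\langle u\rangle$, and (10) yields
$$x^2+2p\psi\le1+5\sqrt b+2pbH.$$
Finally, $x^2>(1-\delta)^2$ and $\operatorname{osc}\phi\le\max\psi+2\sqrt bH$. Therefore $2p\operatorname{osc}\phi\le\delta(2-\delta)+(5+6pH)\sqrt b$. Let $p\to p^*(\delta)$. ∎

**Theorem 3 (Sharp law under cutoff).** Let Assumption 2 hold with $\mu=0$. For all $\delta\in(0,1]$ and $\varepsilon\in(0,1)$, there is $\eta\in(0,1/4)$, independent of the DCmG, such that
$$(1-\varepsilon)\frac{\delta(2-\delta)}{2\tau_\eta}\le p^*(\delta)\le(1+\varepsilon)\frac{\delta(2-\delta)}{2\tau_{1-\eta}},$$
where $1/0=\infty$. The lower bound is achieved with regular solutions. Along any sequence of such DCmGs with cutoff,
$$p^*(\delta)\,\tau\to\delta(2-\delta)/2.$$

*Proof.* *Upper bound.* Assume $s=\tau_{1-\eta}>0$. Choose $i$ and $S$ with $(Q_s\mathbf 1_S)_i-\pi(S)=1-\eta$. Then $\pi(S)\le\eta$. The vector $q=\sup_{r\ge0}Q_r\mathbf 1_S$ has $\langle q\rangle\le2\sqrt\eta$ by (F2). It also satisfies $(Q_rq)_i\ge1-\eta$ for $r\le s$. By (7), $\operatorname{osc}(Dq)\ge(1-3\sqrt\eta)s$. Lemma 3 gives the claim for small $\eta$.

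*Lower bound.* Let $s=\tau_\eta$, let $p$ be the claimed lower bound, and let $\rho\in[0,p]^N$. Note that $ps<1/2$. Define
$$z(r)=\sqrt{1-2p(s-r)},\qquad0\le r\le s.$$
The number $z(0)$ exceeds $1-\delta$ and depends only on $\delta$ and $\varepsilon$. Let $m$ be the midpoint of $1-\delta$ and $z(0)$. The function $F(\xi)=p/\max\{\xi,m\}$ has Lipschitz constant $p/m^2$, and $\dot z=F(z)$.

By Brouwer's theorem, there is $u\in[0,p/m]^N$ with $u=\rho/\max\{x,m\}$, where $x=1-Du$. This solves (3) once we show $x>m$. Note that $Ax=\langle u\rangle-u\ge-F(x)$.

Fix $i$, and put $h_r=z(r)-x$ and $w(r)=(Q_rh_r^+)_i$. The function $w$ is Lipschitz. By (F3), for almost every $r$,
$$\dot w\ge\Big(Q_r\big(\mathbf 1_{\{h_r>0\}}(F(z)-F(x))\big)\Big)_i\ge-\frac p{m^2}\,w.$$
Hence $(z(0)-x_i)^+=w(0)\le e^{1/(2m^2)}w(s)$. Since $h_s=Du$ and $\mathrm{tv}(s)\le\eta$,
$$w(s)\le\|Du\|_2+\eta\|Du\|_\infty\le\frac pm\Big(\frac1\lambda+\eta T\Big)\le\frac1{2m}\Big(\frac1{\ln(1/(2\eta))}+\frac{3\eta}2\Big).$$
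The last step uses $1/\lambda\le s/\ln(1/(2\eta))$ from (F1), and $T\le3s/2$ from Lemma 2. For $\eta$ small in terms of $\delta$ and $\varepsilon$, we obtain $x_i>m$. For such $\eta$ we may also require $p/(\lambda m^2)<1$. This bounds the eigenvalues of $D[\rho/x^2]$, so the solution is regular. ∎

## IV. OPTIMAL NETWORKS

Fix $d\ge3$ and $\delta\in(0,1]$. Let $\mathcal F_n$ be the family of DCmGs that satisfy Assumption 2 with $\mu=0$ and have

- at most $d$ lines at each bus,
- total line conductance $\sum_l1/R_l=G$,
- $\pi_i\le1/n$ for all $i$.

The topology, the individual conductances, and the ratings are otherwise free. Put
$$\Lambda=\log_{d-1}n,\qquad\nu=2G\,\frac{d-2}d,\qquad\ell=\lfloor\Lambda-\sqrt\Lambda\rfloor.$$
Distances count lines. The ball $S_i=\{j:\operatorname{dist}(i,j)<\ell\}$ has at most $3(d-1)^\ell$ buses, so
$$\pi(S_i)\le b_n:=3(d-1)^{-\sqrt\Lambda}.\tag{11}$$
All asymptotics refer to $n\to\infty$, and the upper bounds are uniform over $\mathcal F_n$.

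### A. Arbitrary topologies

We first show that no allocation of the conductance makes the walk travel faster, in the long run, than identical lines do on the infinite $d$-regular tree. The proof combines a known Hilbert space embedding of that tree [16] with the forward–backward martingale method of Lyons and Zheng, as used in [17].

**Lemma 4 (Speed limit).** For a DCmG in $\mathcal F_n$, the stationary walk $X$ satisfies $\mathbb E\operatorname{dist}(X_0,X_s)\le\nu s+4/3$.

*Proof.* Consider the infinite $d$-regular tree with unit weights, and let
$$\gamma(k)=\frac{(d-1)^{1-k}}{d(d-2)}.$$
The square-summable function $\gamma_y=\gamma(\operatorname{dist}(y,\cdot))$ has Laplacian $e_y$. Let $\chi_y$ be the unit flow along the path from $y$ to a fixed root. Define $\Psi(y)=\chi_y-\nabla\gamma_y$ in the Hilbert space of square-summable edge flows.

For $y,y'$ at distance $k$, we have $(\chi_y-\chi_{y'})\cdot\nabla f=f(y)-f(y')$ and $\nabla\gamma_y\cdot\nabla\gamma_{y'}=\gamma(k)$. Hence
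$$\|\Psi(y)-\Psi(y')\|^2=k-2\gamma(0)+2\gamma(k).\tag{12}$$
This equals $(d-2)/d$ for $k=1$, and is always at least $k-4/3$.

The universal cover of the electric graph is a subtree of the $d$-regular tree. Lift $X$ to a walk $\tilde X$ on it, with jump rates $a(y,y')$. Put
$$\xi=\Psi(\tilde X_s)-\Psi(\tilde X_0),\qquad J=\int_0^s\sum_ya(\tilde X_r,y)\big(\Psi(y)-\Psi(\tilde X_r)\big)\,dr.$$
Then $\xi-J$ is a compensated sum of jumps, each of squared norm $(d-2)/d$. In stationarity, the expected number of jumps is $2Gs$. Therefore $\mathbb E\|\xi-J\|^2=\nu s$.

Both $\xi-J$ and $\xi+J$ are finite combinations of values of $\Psi$ whose coefficients sum to zero. By (12), their norms depend only on distances in the cover, and so not on the chosen lift. Reversing time preserves the law of $X$, changes the sign of $\xi$, and fixes $J$. Thus $\mathbb E\|\xi+J\|^2=\nu s$ as well. The parallelogram law gives $\mathbb E\|\xi\|^2\le\nu s$. Since $\operatorname{dist}(X_0,X_s)\le\operatorname{dist}(\tilde X_0,\tilde X_s)\le\|\xi\|^2+4/3$, the claim follows. ∎

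**Theorem 4 (Optimal loadability).**
$$\sup_{\mathcal F_n}p^*(\delta)=(1+o(1))\;\delta(2-\delta)\,\frac{d-2}d\,\frac G{\log_{d-1}n}.$$
A uniformly random $d$-regular network with identical lines and ratings, on an even number $N\in\{n,n+1\}$ of buses, attains this value with probability tending to 1.

*Proof.* *Upper bound.* Put $s=\sqrt\Lambda/\nu$. Let $(W_k)$ be the Markov chain with transition matrix $K=(\mathbf I+sA)^{-1}$. It is the walk observed after independent exponential times of mean $s$. By Lemma 4, its stationary mean step length is at most $\bar a=\sqrt\Lambda+4/3$.

Let $\sigma$ be the first $k$ with $\operatorname{dist}(W_0,W_k)\ge\ell$, and let $\theta=\max_i\mathbb E_i\sigma$. For large $n$, $\theta$ is finite because $b_n<1$. Restarting this stopping rule gives times $\sigma_1<\sigma_2<\cdots$ with
$$\mathbb E\sigma_j\le j\theta,\qquad j\ell\le\sum_{k<\sigma_j}\operatorname{dist}(W_k,W_{k+1}).$$
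The ergodic theorem gives $\liminf_j\sigma_j/j\ge\ell/\bar a$ almost surely. By Fatou's lemma, $\theta\ge\ell/\bar a$.

Let $i$ attain $\theta$, and put $\phi=D\mathbf 1_{S_i}$ and $b=\pi(S_i)$. Then $(\mathbf I-K)\phi=sKA\phi=s(K\mathbf 1_{S_i}-b)$. Optional stopping yields
$$\operatorname{osc}\phi\ge\phi_i-\mathbb E_i\phi_{W_\sigma}=s\,\mathbb E_i\sum_{k=1}^{\sigma}\big(\mathbf 1_{S_i}(W_k)-b\big)=s\big((1-b)\theta-1\big).$$
The right side is at least $(1-o(1))\Lambda/\nu$. By Lemma 3 and (11),
$$p^*(\delta)\le(1+o(1))\,\frac{\delta(2-\delta)\,\nu}{2\Lambda}.$$

*Lower bound.* Lubetzky and Sly [12] prove the following for fixed $d\ge3$. With probability tending to 1, simple random walk on a random $d$-regular graph reaches any fixed total variation level in $(0,1)$, from the worst start, after $(1+o(1))\frac d{d-2}\log_{d-1}N$ steps. With identical lines and ratings, our walk takes such steps at the times of a Poisson process of rate $2G$. Hence $\tau_\eta\le(1+o(1))\Lambda/\nu$ for each fixed $\eta$. Theorem 3 completes the proof. ∎

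**Remark 3.** By [13], non-bipartite Ramanujan graphs have the same mixing time, and so are asymptotically optimal too.

### B. Planar topologies

Physical networks are often laid out without crossings. This restriction costs a second logarithmic factor.

**Theorem 5 (Trees are optimal among planar networks).** Let $\mathcal F_n^{pl}$ consist of the members of $\mathcal F_n$ whose electric graph is planar. Then
$$\sup_{\mathcal F_n^{pl}}p^*(\delta)=(1+o(1))\;c(\delta)\,\frac G{(\log_{d-1}n)^2},$$
and a tree with $n$ identical DGUs attains this value.

*Proof.* *Lower bound.* Fill a rooted $(d-1)$-ary tree level by level with $n$ buses. Its depth $h$ is at most $\Lambda+1$. Following the weighting in [11], give line $l$ the conductance $g\,\pi(\mathcal T_l)$, where $\mathcal T_l$ is the subtree below $l$. Choose $g$ so that the conductances sum to $G$. Then $G\le gh$.

Let $q\in[0,1]^N$, $b=\langle q\rangle$, and $\phi=Dq$. Sum $\mathcal L_e\phi=[\pi](q-b)$ over $\mathcal T_l$. This shows that the increment of $\phi$ down line $l$ lies in $[-b/g,(1-b)/g]$. Hence $\operatorname{osc}\phi\le h/g\le h^2/G$. Since $\langle\phi\rangle=0$, (4) gives $T\le h^2/G$. Theorem 1 now gives $p^*(\delta)\ge c(\delta)G/h^2$.

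*Upper bound, step 1: splitting the network.* We use Baker's layering [18]. Group the levels of a breadth-first search into slabs of $k=\lceil2\Lambda^2\rceil$ consecutive levels. For a uniformly random offset, a given ball $S_i$ meets two slabs with probability at most $2\ell/k\le1/\Lambda$. Fix an offset for which the centers of such balls have total $\pi$-weight at most $1/\Lambda$.

A planar graph of radius at most $k$ has treewidth at most $3k+1$ [19]. The same bound holds for each slab, as one sees by contracting the earlier levels and deleting the later ones.

In a rooted tree decomposition of a slab, take a lowest bag whose subtree contains remaining buses of weight greater than $1/\Lambda$. Delete the buses of that bag, set aside the other buses of the subtree, and repeat. Over all slabs this happens at most $\Lambda$ times, so at most $(3k+2)\Lambda$ buses are deleted. The slabs fall into components $C_j$ with $\pi(C_j)\le1/\Lambda$.

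Let $E_j=\{i:S_i\subseteq C_j\}$. A ball that lies in one slab and avoids the deleted buses is connected, so it lies in one component. By (11),
$$\sum_j\pi(E_j)\ge1-\frac1\Lambda-(3k+2)\Lambda b_n=1-o(1).$$

*Step 2: finding a weak component.* Define
$$f_j(i)=\min\Big\{1,\frac{(\operatorname{dist}(i,C_j^c)-1)^+}{\ell-1}\Big\}.$$
This function equals 1 on $E_j$ and vanishes outside $C_j$. It varies only along lines with both ends in $C_j$, and by at most $1/(\ell-1)$. Hence $\sum_jf_j^T\mathcal L_ef_j\le G/(\ell-1)^2$. For some $j$, the nonempty set $E=E_j$ and the vector $f=f_j$ therefore satisfy
$$f^T\mathcal L_ef\le(1+o(1))\,\pi(E)\,G/\Lambda^2,\qquad\langle f\rangle\le1/\Lambda.\tag{13}$$

*Step 3: loading it.* Let $0<p<p^*(\delta)$, and let $x>1-\delta$ solve (3) for $\rho=p\mathbf 1_E$. Put $z=p\,\pi(E)/\langle u\rangle$. This equals $\langle u,x\rangle/\langle u\rangle$, so $z>1-\delta$. By (9),
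$$x^T\mathcal L_ex=\langle u\rangle(1-z),\qquad f^T\mathcal L_ex=-\langle u\rangle(1-\langle f\rangle).$$
The first identity shows $z\le1$. The Cauchy–Schwarz inequality gives $\langle u\rangle(1-\langle f\rangle)^2\le(1-z)f^T\mathcal L_ef$. Multiplying by $z$, we obtain
$$p\,\pi(E)\,(1-\langle f\rangle)^2\le c(\delta)\,f^T\mathcal L_ef.$$
Together with (13), this proves the upper bound. ∎

## V. EXAMPLES

In this section, all DGUs are identical and $\mu=0$.

*Two DGUs:* A single line of conductance $G$ has $T=1/(8G)$. The pattern $\rho=(p,0)$ requires $x_1(1-x_1)=pT$. Hence $p^*(\delta)=c(\delta)/T$, and the lower bound of Theorem 1 cannot be improved.

*Plug-in of many DGUs:* Suppose that each new DGU brings a fixed amount of line conductance, so that $G$ is proportional to $N$. With bounded degree, Theorem 4 shows that the admissible P load per DGU is $O(1/\log N)$, however the lines are placed and sized. For planar networks it is $O(1/\log^2N)$. The degree bound matters: for a star, the tree estimate in the proof of Theorem 5, with $h=1$, gives $p^*(\delta)\ge c(\delta)G$.

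*Collapse by load shedding:* The full load $\rho=p$ has the flat solution $x=1$, which is regular exactly when $p<\lambda$. Random regular graphs are expanders, so $\lambda$ is of order $G$. On the other hand, Theorems 1 and 4 give $2/T\le8p^*(1)=O(G/\log N)$. Take $N$ large and $2/T\le p<\lambda$. The fully loaded DCmG then has a stabilizable equilibrium at nominal voltage. Yet, by Theorem 1, switching off a suitable set of loads leaves no positive equilibrium at all. The algebraic connectivity $\lambda$ thus overestimates the loadability by an unbounded factor.

## VI. CONCLUSIONS

This paper bounded, from both sides, the P load that a DCmG can host under current sharing and voltage balancing. For Z and I loads proportional to the ratings, the network enters through the mixing time of its random walk. Without Z loads, and under degree and conductance constraints, random regular networks are asymptotically optimal, and trees are asymptotically optimal among planar networks.

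The results concern equilibria and their local stability, and do not cover the transients caused by switching. The constants in Theorems 4 and 5 are asymptotic, so Theorem 1 is the appropriate tool for a given small network. Sharp constants in the presence of Z loads, and budgets that account for line lengths, remain open.
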